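# Regularization of unbounded order: complexity and choice of the order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baes [Bae09] constructed an accelerated regularization scheme for every order $m$, under a Lipschitz condition on the $m$-th differential of a convex objective. A very smooth objective meets all these conditions at once. We ask how fast it can then be minimized, and which order should be used.

For an arbitrary sequence of Lipschitz constants $M_1,M_2,\ldots$, we determine the dimension-free oracle complexity of deterministic convex minimization up to absolute constants. When the sequence is log-convex, we do the same for methods that see only the first $m$ differentials, for every odd $m$. On the Gevrey class of index $s>1$, the complexity is of order $(\ln(1/\epsilon))^{\min\{2s-2,\,2s/3\}}$, so that linear convergence is possible exactly when $s\le 3/2$. This complexity is attained by regularized Taylor steps of order about $\ln(1/\epsilon)$, and by no method of order $o(\ln(1/\epsilon))$.

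## 1 Introduction

Accelerated regularization schemes of arbitrary order go back to Baes [Bae09]. He extended the accelerated cubic regularization of Nesterov [Nes08] by means of estimate sequences. For each $m$, his method needs $\mathcal O(\epsilon^{-1/(m+1)})$ iterations when the $m$-th differential of the objective is Lipschitz continuous.

The best exponent for a fixed $m$ is now known. Let $M_m$ be the Lipschitz constant, let $R$ bound the initial distance to a minimizer, and write $\Lambda:=M_mR^{m+1}/\epsilon$. Arjevani, Shamir, and Shiff [ASS19] and Nesterov [Nes21a] proved lower bounds of order $\Lambda^{2/(3m+1)}$. The acceleration of Monteiro and Svaiter [MS13] reaches this bound up to a logarithm [GDG+19], which was removed by Kovalev and Gasnikov [KG22] and by Carmon et al. [CHJ+22]. Two simultaneous bounds have also been treated. The pair $(M_1,M_2)$ appears in [ASS19]. Dorn [Dor26] combines $M_m$ with a bound on the Hessian, and also covers randomized methods and oracles of lower order. In all these results, the upper and lower bounds agree up to factors that depend on $m$.

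Baes follows closely how his constants vary with $m$, but he leaves the choice of $m$ to the user. An infinitely differentiable objective may satisfy the assumptions of all his schemes, and the best order then grows as $\epsilon$ decreases. What can be achieved with the whole sequence $(M_j)_{j\ge1}$? Does it suffice to select one order? Results for fixed $m$ cannot tell, because the factors they neglect now determine the rate.

We answer these questions for every sequence $(M_j)_{j\ge 1}$, some terms of which may be infinite. Define

$$\tau(\gamma):=\sup_{j\ge1}\Big(\frac{\gamma}{M_j}\Big)^{1/j},\qquad \rho(\gamma):=\int_0^\gamma\tau(t)\,\frac{dt}{t},\tag{1}$$

and let $K$ be the solution of $\mathcal R(K)=R$, where

$$\mathcal R(k):=k^{3/2}\min_{0<\nu\le k}\ \frac1\nu\,\rho\Big(\frac{e^{\nu}\sqrt k\,\epsilon}{R}\Big).\tag{2}$$

First, we prove that the optimal number of oracle calls lies between $\lfloor K/300\rfloor$ and $4\lceil 200K\rceil$. Second, we show that for a log-convex sequence and an odd $m$, a method of order $m$ gains at most an absolute factor from the bounds $M_{m+1},M_{m+2},\ldots$ Its complexity is given by the same formula, applied to the truncated sequence. To our knowledge, no matching bounds were known for Gevrey or Denjoy–Carleman classes.

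Several ingredients are borrowed. The one-dimensional lemmas of the Appendix are quantitative forms of the classical Denjoy–Carleman theorem (see [Ban53] and Section 1.3 of [Hör90]). Our algorithm combines the step of [Bae09] with the damping of [CHJ+22], and Section 2.1 of [Dor26] uses the same combination of damping and weights for integer orders. Our hard functions are chains, as in [ASS19, Nes21a, Dor26]. The new ingredients are:

- Lemma 2.1, which extracts from the sequence a single real order that governs both bounds;
- the geometric weighting of the chain, tuned to this order;
- Lemma 4.2, which builds hard functions even in classes that contain no nontrivial flat function.

Section 2 fixes the model and proves Lemma 2.1. The upper bound is derived in Section 3 and the lower bounds in Section 4. Section 5 evaluates the formula for one Lipschitz constant, for Gevrey classes, and for analytic functions.

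## 2 Regularity profiles and their effective order

The norm on $\mathbb R^n$ is Euclidean, and tensors carry the induced multilinear norm. A *profile* is a sequence $\mathbf M=(M_j)_{j\ge1}$ in $(0,+\infty]$ with at least one finite term. Its *order* is $\bar m:=\sup\{j:M_j<\infty\}$, possibly infinite.

Let $Q\subseteq\mathbb R^n$ be closed and convex, with a nonempty interior. We denote by $\mathcal F(\mathbf M,Q)$ the set of convex functions of class $C^{\bar m}$ on $Q$ such that

$$\|f^{(j)}(x)-f^{(j)}(y)\|\le M_j\|x-y\|\quad\text{for all }x,y\in Q\text{ and all }j\text{ with }M_j<\infty .$$

For $m\le\bar m$, the *oracle of order $m$* returns the value and the first $m$ differentials of $f$ at a point of $Q$.

Fix $R,\epsilon>0$. The complexity $\mathcal N_m$ is the least integer $k$ with the following property. For every $n$, $Q$, and $x_0\in Q$, some deterministic method makes at most $k$ calls to this oracle and returns $x\in Q$ with $f(x)-f^*\le\epsilon$, whenever $f\in\mathcal F(\mathbf M,Q)$ has a minimizer $x^*$ with $\|x^*-x_0\|\le R$. The method knows $\mathbf M$, $Q$, $R$, and $\epsilon$, and computations between calls are free. We abbreviate $\mathcal N:=\mathcal N_{\bar m}$.

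We call the function $\rho$ of (1) the *radius* of the profile. By Lemmas 7.2 and 7.3, it measures, up to an absolute factor, the distance over which the differentials at one point determine the gradient within $\gamma$.

The function $u\mapsto\ln\tau(e^u)$ is a supremum of affine functions with slopes in $(0,1]$, and $\rho(e^u)=\int_0^\infty\tau(e^{u-t})\,dt$. Hence $\rho$ is either infinite everywhere or finite everywhere. The first case is the quasi-analytic one. There Lemma 7.2 shows that one call determines $f$, so $\mathcal N\le1$.

Suppose now that $\rho$ is finite. Then $h(u):=\ln\rho(e^u)$ is convex by Hölder's inequality. It is also 1-Lipschitz, and $h'(u)=\tau(e^u)/\rho(e^u)>0$. Substituting $\nu=\alpha k$ with $\alpha\in(0,1]$ in (2), we see that $\mathcal R$ is continuous and increases strictly from $0$ to $\infty$. Thus $K$ is well defined, and $K\to\infty$ as $\epsilon\to0$.

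The following lemma is the only place where the minimization in (2) is analyzed in general. We call the number $q$ it provides the *effective order*.

**Lemma 2.1** *Let $\gamma_0:=\sqrt K\epsilon/R$. There is a real number $q\ge1$ such that, with $\nu:=\min\{q,K\}$,*

$$\rho(e^\nu\gamma_0)=\frac{\nu R}{K^{3/2}},\qquad\text{and}\qquad\rho(\gamma)\ge\frac{\nu R}{eK^{3/2}}\Big(\frac{\gamma}{\gamma_0}\Big)^{1/q}\quad\text{for all }\gamma>0.\tag{3}$$

**Proof**
Let $\nu$ attain the minimum in (2) for $k=K$. The equality in (3) then restates $\mathcal R(K)=R$. Put $q:=1/h'(\nu+\ln\gamma_0)\ge1$.

The point $\nu$ minimizes $t\mapsto h(t+\ln\gamma_0)-\ln t$ on $(0,K]$. Hence $q=\nu$ if $\nu<K$, and $q\ge K$ if $\nu=K$. In both cases $\nu=\min\{q,K\}$.

The convexity of $h$ gives $\rho(\gamma)\ge\rho(e^\nu\gamma_0)\,e^{-\nu/q}(\gamma/\gamma_0)^{1/q}$, and $e^{-\nu/q}\ge1/e$. ■

The inequality in (3) yields the upper bound, and the equality yields the lower bound.

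## 3 A regularization scheme of real order

### 3.1 Models and damped estimate sequences

Baes observes in Section 4.2 of [Bae09] that his analysis uses a single property of the Taylor polynomial, namely the error bound on its gradient. We take this property as a definition. For real $q\ge1$ and $L>0$, a *$(q,L)$-model* of $f$ at $z\in Q$ is a continuously differentiable function $P$ on $Q$ such that

$$\|f'(y)-P'(y)\|\le L\|y-z\|^q\quad\text{for all }y\in Q.\tag{4}$$

Given such a model, we choose

$$y\in\arg\min_{x\in Q}\Big\{P(x)+\frac{(2q+1)L}{q+1}\|x-z\|^{q+1}\Big\},\qquad g:=f'(y)-P'(y)+(2q+1)L\|y-z\|^{q-1}(z-y).\tag{5}$$

The minimum exists, because (4) and the convexity of $f$ make the objective coercive.

The Taylor polynomial of degree $m$ is an $(m,M_m/m!)$-model. For this model, (5) is the step of Algorithm 4.2 in [Bae09], which is a convex problem by [Nes21a].

**Lemma 3.1** *We have $f(x)\ge f(y)+\langle g,x-y\rangle$ for all $x\in Q$. If $y=z$, then $y$ is optimal. Otherwise $g\neq0$, the number $d:=\langle g,z-y\rangle/\|g\|$ is positive, and*

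$$\|g\|\le Hd^{\,q},\qquad\text{where }H:=2e(q+1)L .$$

**Proof**
The optimality condition for $y$ reads $\langle f'(y)-g,x-y\rangle\ge0$ for all $x\in Q$, which proves the first claim.

Let $r:=\|y-z\|$. By (4), we have $\|g\|\le(2q+2)Lr^q$ and $\langle g,z-y\rangle\ge2qLr^{q+1}$. Hence $g=0$ if $r=0$. Otherwise $d\ge qr/(q+1)$, and we conclude with $(1+1/q)^q\le e$. ■

In the scheme below, $\Phi_k/A_k$ plays the role of the estimate function. The weights are larger than those of [Bae09], and a factor $\theta_k$ reduces them when necessary.

**Algorithm 3.1**

**Assumptions:** *$f$ is convex and has a minimizer within distance $R$ of $x_0$; a $(q,L)$-model is available at every point of $Q$; $T\ge1$ is an integer.*

Set $\beta:=H^{-1}(\sqrt T/R)^{q-1}$, $A_0:=0$, $v_0:=x_0$, and $\Phi_0(x):=\|x-x_0\|^2/2$.

**For** $k=0,\ldots,2T-1$:

1. Find $\alpha_k\in(0,1]$ such that $\alpha_k^{q+1}A_k=\beta(1-\alpha_k)$, and set $a_k:=\beta/\alpha_k^q$.
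2. Set $z_k:=\alpha_kv_k+(1-\alpha_k)x_k$.
3. Compute $y_k$ and $g_k$ by (5) at $z_k$. If $y_k=z_k$, return $y_k$.
4. Set $d_k:=\langle g_k,z_k-y_k\rangle/\|g_k\|$ and $\theta_k:=\min\{1,\ d_k/(\alpha_ka_k\|g_k\|)\}$.
5. Set $A_{k+1}:=A_k+\theta_ka_k$ and $\Phi_{k+1}(x):=\Phi_k(x)+\theta_ka_k\big(f(y_k)+\langle g_k,x-y_k\rangle\big)$.
6. Set $v_{k+1}:=\arg\min_{x\in Q}\Phi_{k+1}(x)$, and let $x_{k+1}$ be the better of $x_k$ and $y_k$.

**End.** Return $x_{2T}$. ■

**Proposition 3.2** *The point $x$ returned by Algorithm 3.1 satisfies*

$$f(x)-f^*\le\frac{e(q+1)LR^{q+1}}{T^{(q-1)/2}}\Big(\frac{q+1}{q+T}\Big)^{q+1}.\tag{6}$$

**Proof**
By Lemma 3.1, we may assume that the algorithm does not stop early. Note that $\alpha_k=a_k/(A_k+a_k)$. Put

$$w_k:=\theta_ka_k\|g_k\|\le d_k/\alpha_k,\qquad S_k:=\Phi_k(v_k)-A_kf(x_k).$$

Since $\Phi_k(x)\ge\Phi_k(v_k)+\|x-v_k\|^2/2$ on $Q$, we have

$$\Phi_{k+1}(v_{k+1})\ge S_k+A_kf(x_k)+\theta_ka_k\big(f(y_k)+\langle g_k,v_k-y_k\rangle\big)-w_k^2/2 .$$

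We apply $f(x_k)\ge f(y_k)+\langle g_k,x_k-y_k\rangle$ to the fraction $\theta_k$ of the term $A_kf(x_k)$:

$$\begin{aligned}\Phi_{k+1}(v_{k+1})&\ge S_k+(1-\theta_k)A_kf(x_k)+\theta_k(A_k+a_k)\big(f(y_k)+\langle g_k,z_k-y_k\rangle\big)-w_k^2/2\\&\ge S_k+A_{k+1}f(x_{k+1})+w_kd_k/\alpha_k-w_k^2/2 .\end{aligned}$$

Thus $S_{k+1}\ge S_k+w_k^2/2$, and $S_0=0$. Lemma 3.1 also gives $\Phi_k(x^*)\le A_kf^*+R^2/2$. Therefore

$$A_{2T}\big(f(x_{2T})-f^*\big)+\frac12\sum_kw_k^2\le\frac{R^2}2.\tag{7}$$

Suppose that $\theta_k<1$. Then $w_k=d_k/\alpha_k$ and $d_k<\alpha_ka_kHd_k^q$, that is,

$$1<\beta Hw_k^{q-1}=(w_k\sqrt T/R)^{q-1}.$$

This forces $q>1$ and $w_k^2>R^2/T$. By (7), at least $T$ iterations have $\theta_k=1$.

At each of these iterations, $A_{k+1}=\beta/\alpha_k^{q+1}\ge\beta$ and $A_k=(1-\alpha_k)A_{k+1}$. Hence

$$A_{k+1}^{1/(q+1)}-A_k^{1/(q+1)}\ge A_{k+1}^{1/(q+1)}\frac{\alpha_k}{q+1}=\frac{\beta^{1/(q+1)}}{q+1}.$$

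We use $A_{k+1}\ge\beta$ at the first of them and this increment at the others. This gives $A_{2T}\ge\beta\big(\frac{q+T}{q+1}\big)^{q+1}$, and (6) follows from (7). ■

### 3.2 Models of the effective order

Taylor polynomials do not always make the best use of the oracle's answer. We use instead any function of the class that is consistent with it.

**Theorem 3.1** *For every profile with finite radius, $\mathcal N\le4\lceil200K\rceil$.*

**Proof**
After a call at $z$, select by a fixed rule a function $P\in\mathcal F(\mathbf M,Q)$ that has the returned differentials at $z$. Such a function exists, since $f$ is one.

Let $y\in Q$, $r:=\|y-z\|>0$, and $u:=(y-z)/r$. For each unit vector $v$, Lemma 7.2 applies to

$$\chi(t):=\tfrac12\langle f'(z+tu)-P'(z+tu),v\rangle .$$

Thus $\|f'(y)-P'(y)\|\le2\gamma$ whenever $r\le\rho(\gamma)/e$.

Take $q,\nu,\gamma_0$ from Lemma 2.1, and put $r_0:=\nu R/(e^2K^{3/2})$. By (3), the value $\gamma=\gamma_0(r/r_0)^q$ is admissible. Hence $P$ is a $(q,L)$-model with $L:=2\gamma_0/r_0^q$.

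We run Algorithm 3.1 with $T:=\lceil200K\rceil$. Each iteration calls the oracle at $z_k$ and at $y_k$, so there are at most $4T$ calls. The right-hand side of (6) equals

$$2e\,\epsilon\,(q+1)^2\,\frac{\sqrt{KT}}{q+T}\left(e^2\sqrt{\frac KT}\cdot\frac K\nu\cdot\frac{q+1}{q+T}\right)^{q}.$$

The product $\frac K\nu\cdot\frac{q+1}{q+T}$ is at most 1. This is clear when $\nu=K$, and the product is at most $2K/T$ when $\nu=q$. Moreover, $\sqrt{KT}/(q+T)\le\sqrt{K/T}$. With $\eta:=e^2/\sqrt{200}$, the error is therefore at most

$$\frac2e(q+1)^2\eta^{q+1}\epsilon\le\frac{8\,\epsilon}{e^3\ln^2\eta}<\epsilon .$$

Here we used $\max_{t>0}t^2\eta^t=4/(e\ln\eta)^2$. ■

## 4 Lower bounds

### 4.1 Chains with geometric weights

Let $m\le\bar m$. An *$m$-ramp of height $\gamma$ and width $W$* for the profile $\mathbf M$ is a nondecreasing function $\zeta:\mathbb R\to\mathbb R$ of class $C^{\bar m-1}$ such that:

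- $\zeta^{(j-1)}$ is $2^{j-1}M_j$-Lipschitz whenever $M_j<\infty$;
- $\zeta^{(i)}(0)=0$ for $0\le i<m$;
- $\zeta(W)\ge\gamma$.

A ramp of width $W$ is also a ramp of every larger width. The next proposition turns a ramp into a hard unconstrained problem.

**Proposition 4.1** *Let $k\ge1$ be an integer, let $\alpha\in[1/k,1]$, and put $b:=\alpha R/\sqrt{8k}$. Suppose that an $m$-ramp of height $\gamma$ and width $b/4$ exists. Consider a deterministic method that makes $k$ calls of order $m$ on $Q=\mathbb R^{3k+1}$. Then there is $f\in\mathcal F(\mathbf M,Q)$, with a minimizer of norm at most $R$, on which its error is at least*

$$\frac{\gamma R\,e^{-\alpha k}}{\sqrt{288\,k}} .$$

**Proof**
We first normalize the ramp. Let $W:=b/4$. Since $\zeta(0)=0$ and $\zeta$ is locally Lipschitz, we have $\zeta(t)<\gamma\sqrt{t/W}$ for small $t>0$. Let $\lambda W$, with $\lambda\in(0,1]$, be the first positive point of equality. The function $\tilde\zeta(t):=\lambda^{-1/2}\zeta(\lambda t)$ is again a ramp, because its $j$-th Lipschitz bound is multiplied by $\lambda^{j-1/2}\le1$. It satisfies $\tilde\zeta(t)\le\gamma\sqrt{t/W}$ on $[0,W]$, with equality at $W$. Define

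$$\psi(t):=\int_t^b\big(\gamma-\tilde\zeta(t'/4)\big)\,dt'.$$

This function is convex, its minimum is $\psi(b)=0$, and $\psi(0)\ge\gamma b/3$. Its derivatives of orders $2,\ldots,m$ vanish at $0$, and $\psi^{(j)}$ is $2^{-j-1}M_j$-Lipschitz.

Let $\omega:=1/(1+\alpha)$, so that $1/\alpha\le1/(1-\omega)\le2/\alpha$. For orthonormal vectors $u_1,\ldots,u_{2k}$, and with $u_{2k+1}:=0$, put

$$t_i(x):=\langle u_i-\omega u_{i+1},x\rangle,\qquad f(x):=\sum_{i=1}^{2k}\omega^{i-1}\psi(t_i(x)).$$

We have $\sum_it_i(h)^2\le4\|h\|^2$ for every vector $h$. For unit vectors $h_1,\ldots,h_j$, it follows that

$$\sum_i|t_i(x-y)\,t_i(h_1)\cdots t_i(h_j)|\le2^{j+1}\|x-y\|.$$

Hence $f\in\mathcal F(\mathbf M,Q)$. The minimum $f^*=0$ is attained at $x^*=\sum_i\xi_iu_i$, where $\xi_i=b+\omega\xi_{i+1}$ and $\xi_{2k+1}=0$. Since $0\le\xi_i\le2b/\alpha$, we get $\|x^*\|\le R$.

The weights are chosen so that $\sum_{i\ge l}\omega^{i-1}t_i(x)=\omega^{l-1}\langle u_l,x\rangle$. Consequently, at a point orthogonal to $u_l,\ldots,u_{2k}$, the oracle gives the same answer for $f$ as for

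$$f_l(x):=\sum_{i<l}\omega^{i-1}\psi(t_i(x))+\psi(0)\sum_{i=l}^{2k}\omega^{i-1}+\psi'(0)\,\omega^{l-1}\langle u_l,x\rangle .$$

The function $f_l$ involves only $u_1,\ldots,u_l$.

We now run the method. At its $l$-th query, we choose a unit vector $u_l$ orthogonal to $u_1,\ldots,u_{l-1}$ and to the first $l$ queries, and we answer according to $f_l$. When it returns $\hat x$, we choose orthonormal vectors $u_{k+1},\ldots,u_{2k}$ orthogonal to $u_1,\ldots,u_k$, to all the queries, and to $\hat x$. The dimension $3k+1$ permits this. All the answers are then correct for $f$, and

$$f(\hat x)\ge\psi(0)\,\frac{\omega^k(1-\omega^k)}{1-\omega}\ge\frac{\gamma b}{3}\cdot\frac{e^{-\alpha k}}{2\alpha},$$

because $e^{-\alpha k}\le\omega^k\le1/(1+\alpha k)\le1/2$. Substituting the value of $b$ finishes the proof. ■

**Theorem 4.1** *For every profile with finite radius, $\mathcal N\ge\lfloor K/300\rfloor$. The bound already holds for unconstrained problems.*

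**Proof**
Let $k\ge1$ be an integer with $K\ge300k$. Take $\nu$ and $\gamma_0$ from Lemma 2.1, and note that $1\le\nu\le K$. Set

$$\gamma:=e^\nu\gamma_0,\qquad\alpha:=\max\{\nu/K,\,1/k\}.$$

Then $\alpha\in[1/k,1]$ and $\alpha k\le\nu$. With $b$ as in Proposition 4.1, the equality in (3) gives

$$\rho(\gamma)\le\frac{\alpha R}{\sqrt K}=b\sqrt{\frac{8k}{K}}.\tag{8}$$

The right-hand side is at most $b/4$, so Lemma 7.3 supplies the required $\bar m$-ramp. By Proposition 4.1, every method with $k$ calls has a worst-case error of at least

$$\frac{\gamma_0R}{\sqrt{288k}}=\epsilon\sqrt{\frac K{288k}}>\epsilon.$$

■

### 4.2 When only $m$ differentials are available

In this subsection, all the $M_j$ are finite and the profile is *log-convex*, that is, $M_j^2\le M_{j-1}M_{j+1}$ for $j\ge2$. Its radius may be infinite. We write $\tau_m,\rho_m,\mathcal R_m,K_m$ for the objects associated with the truncated profile $(M_1,\ldots,M_m,\infty,\infty,\ldots)$.

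The ramp that Lemma 7.3 builds for the truncated profile has only finitely many derivatives. We need to smooth it while preserving its monotonicity and its zero of order $m$, and without losing factors that grow with $m$. Squares of Bessel functions make this possible.

We use three standard facts on the Bessel functions $J_l$, $l\in\mathbb Z$, of a real variable [Wat44]:

$$e^{\mathrm ix\sin\vartheta}=\sum_lJ_l(x)e^{\mathrm il\vartheta},\qquad2J_l'=J_{l-1}-J_{l+1},\qquad|J_l(x)|\le\frac{(|x|/2)^{|l|}}{|l|!}.$$

Parseval's identity, applied to the first expansion and to its first two derivatives in $\vartheta$, gives

$$\sum_lJ_l(x)^2=1,\qquad\sum_ll^2J_l(x)^2=\frac{x^2}2,\qquad\sum_ll^4J_l(x)^2=\frac{x^2}2+\frac{3x^4}8.\tag{9}$$

**Lemma 4.2** *Let $m$ be odd and $\gamma>0$. The full profile admits an $m$-ramp of height $\gamma$ and width $12\rho_m(\gamma)$.*

**Proof**
Put $w:=\rho_m(\gamma)$ and $\mu:=M_{m+1}/M_m$. Log-convexity gives

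$$M_m\mu^{j-m}\le M_j\quad\text{for all }j\ge1.\tag{10}$$

In both cases below, we set $\zeta(0):=0$ and prescribe $\zeta'$.

*Case 1: $w\mu\le m/2$.* Let $\zeta'(t):=M_m\mu^{1-m}\sin^{m-1}(\mu t/m)$. This function is nonnegative because $m$ is odd, and $\zeta^{(i)}(0)=0$ for $i<m$. Leibniz's rule and (10) give $|\zeta^{(j)}|\le M_m\mu^{j-m}\le M_j$.

For $0\le t\le m/\mu$, we have $\sin(\mu t/m)\ge\mu t/(2m)$, and so $\zeta(t)\ge M_m(t/(2m))^m$. By (1), $w\ge m(\gamma/M_m)^{1/m}$. Therefore $\zeta(2w)\ge\gamma$.

*Case 2: $w\mu>m/2$.* Let $\zeta_0$ and $\delta_1,\ldots,\delta_m$ be given by Lemmas 7.3 and 7.1 for the truncated profile. Put $V(t):=\zeta_0(|t|-w)/w$. This nonnegative function vanishes for $|t|\le w$ and equals $\gamma/w$ for $|t|\ge2w$. Since $w\ge\delta_j$,

$$\|V^{(j-1)}\|_\infty\le\frac{2^{j-1}\gamma}{w\,\delta_1\cdots\delta_{j-1}}\le2^{j-1}M_j\quad\text{for }1\le j\le m.\tag{11}$$

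Define $c_l:=V(l/\mu)$ and

$$\zeta'(t):=\sum_lc_lJ_l(\mu t)^2\ge0 .$$

The decay of $J_l$ in $l$ allows termwise differentiation. We have $c_l=0$ for $|l|\le m/2$, and $J_l^2$ vanishes to order $2|l|$ at the origin. Hence $\zeta^{(i)}(0)=0$ for $i<m$.

To bound the derivatives, consider $F:=\sum_lc_lJ_lJ_{l+p}$ for an arbitrary bounded sequence $c$ and an integer $p$. By (9) and the Cauchy–Schwarz inequality, $|F|\le\|c\|_\infty$. The recurrence for $J_l'$ and a shift of indices give

$$2F'=\sum_l(c_{l+1}-c_l)J_lJ_{l+p+1}+\sum_l(c_l-c_{l-1})J_lJ_{l+p-1}.$$

By induction, $|F^{(i)}|\le\|\Delta^ic\|_\infty$, where $\Delta$ is the difference operator. Consequently

$$|\zeta^{(j)}|\le\mu^{j-1}\|\Delta^{j-1}c\|_\infty .$$

For $j\le m$, this is at most $\|V^{(j-1)}\|_\infty\le2^{j-1}M_j$ by (11). Each further difference at most doubles the norm. For $j>m$, the bound is thus at most $(2\mu)^{j-m}2^{m-1}M_m\le2^{j-1}M_j$ by (10).

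Finally, let $t\ge4w$ and $x:=\mu t$. Then $x\ge2$, so the last sum in (9) is at most $x^4/2$. Hence

$$\frac{x^2}4\le\sum_{|l|\ge x/2}l^2J_l(x)^2\le\Big(\frac{x^4}2\sum_{|l|\ge x/2}J_l(x)^2\Big)^{1/2},$$

and so $\sum_{|l|\ge x/2}J_l(x)^2\ge1/8$. For these indices, $c_l=\gamma/w$. Thus $\zeta'(t)\ge\gamma/(8w)$ for all $t\ge4w$, and $\zeta(12w)\ge\gamma$. ■

**Theorem 4.2** *For every log-convex profile and every odd $m$,*

$$\lfloor K_m/20000\rfloor\le\mathcal N_m\le4\lceil200K_m\rceil .$$

*For even $m$, the upper bound remains valid, and the lower bound holds with $K_{m+1}$ in place of $K_m$.*

**Proof**
The upper bound is Theorem 3.1 for the truncated profile.

For the lower bound with $m$ odd, let $k\ge1$ satisfy $K_m\ge20000k$. Choose $\gamma$, $\alpha$, and $b$ as in the proof of Theorem 4.1, using the truncated profile. Inequality (8) becomes

$$\rho_m(\gamma)\le b\sqrt{8k/K_m}\le b/48 .$$

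Lemma 4.2 then supplies an $m$-ramp of width $b/4$ for the full profile. Proposition 4.1 gives an error of at least $\epsilon\sqrt{K_m/(288k)}>\epsilon$.

The claim for even $m$ follows from $\mathcal N_m\ge\mathcal N_{m+1}$. ■

The parity condition cannot be dropped, since second-order methods are known to benefit from a finite $M_3$ [Nes21b, Dor26].

## 5 Choosing the order

We write $A\asymp B$ when $A/B$ lies between two positive constants. These constants are absolute, except in Subsection 5.2, where they depend on $s$.

### 5.1 A single Lipschitz constant

**Corollary 5.1** *Suppose that $M_m$ is the only finite term of the profile, and let $\Lambda:=M_mR^{m+1}/\epsilon$. Then*

$$1+\mathcal N\asymp1+\min\Big\{\Lambda^{2/(3m+1)},\ \frac{\Lambda^{2/(m+1)}}{m^2}\Big\}.\tag{12}$$

*Algorithm 3.1 attains this bound with Taylor polynomials as models.*

**Proof**
Here $\rho(\gamma)=m(\gamma/M_m)^{1/m}$. The minimum of $e^{\nu/m}/\nu$ on $(0,k]$ lies between $1/\min\{k,m\}$ and $e/\min\{k,m\}$. Hence

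$$\mathcal R(k)/R\asymp\Lambda^{-1/m}\max\big\{k^{(3m+1)/(2m)},\ m\,k^{(m+1)/(2m)}\big\}.$$

Both exponents of $k$ exceed $1/2$, and $1\le m^{2/(m+1)}\le2$. So $K$ is of the order of the minimum in (12), and Theorems 3.1 and 4.1 apply.

In the proof of Theorem 3.1, we now have $q=m$ and $r_0\le\rho(\gamma_0)/e$. Thus $L\ge M_m(e/m)^m\ge M_m/m!$, and the Taylor polynomial is an admissible model. ■

The upper bound by the first term of the minimum is already contained in Theorem 5 of [KG22], whose explicit constant is bounded in $m$. The second term has the exponent of non-accelerated extragradient schemes. The lower bounds of [ASS19, Nes21a] involve $\Lambda/(m+1)!$ in place of $\Lambda$, which costs a factor of order $m^{2/3}$. The geometric weights recover this factor.

### 5.2 Gevrey classes

Fix $G,D>0$ and $s\ge1$, and consider the log-convex profile

$$M_j:=G\,(j^s/D)^j.\tag{13}$$

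It describes a Gevrey class of index $s$. We put $\kappa:=R/D$ and $\ell:=\ln(GR/\epsilon)$.

**Corollary 5.2** *Let $s>1$. For all sufficiently small $\epsilon$,*

$$\mathcal N\asymp k_0:=\min\big\{\kappa^2\ell^{\,2s-2},\ \kappa^{2/3}\ell^{\,2s/3}\big\}.$$

*Algorithm 3.1 attains this bound with Taylor polynomials of degree $\lceil\ell\rceil$. If $m=o(\ell)$ as $\epsilon\to0$, then $\mathcal N_m/\mathcal N\to\infty$.*

**Proof**
We have $\tau(Ge^{-u})=D\sup_je^{-u/j}j^{-s}$. As a function of a real $j>0$, the expression $e^{-u/j}j^{-s}$ increases up to $j=u/s$ and then decreases. Comparing its maximum with its value at $j=\lceil u\rceil$, we get for $u\ge1$

$$\tau(Ge^{-u})\asymp Du^{-s},\qquad\rho(Ge^{-u})\asymp Du^{1-s}.$$

Let $\ell\ge4$ and $1\le k\le e^\ell$. The argument of $\rho$ in (2) is $Ge^{-u}$, with $u=\ell-\nu-\frac12\ln k$. We claim that

$$\mathcal R(k)\asymp\frac{D\,\ell^{1-s}k^{3/2}}{\min\{k,\ell\}}.\tag{14}$$

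For the upper bound, choose $\nu=\min\{k,\ell/4\}$, so that $u\ge\ell/4$.

For the lower bound, suppose first that $\nu\le2\ell$. Then $u\le\ell$ and $\nu\le2\min\{k,\ell\}$, which suffices. If $\nu>2\ell$, the inequality $\rho(\gamma)\ge\gamma/M_1$ gives $\rho(Ge^{-u})\ge De^{\nu/2}\ge D\nu$, which also suffices.

The right-hand side of (14) equals $R$ at $k=k_0$, and it grows at least as fast as $\sqrt k$. As $\epsilon\to0$, we have $k_0\to\infty$ and $k_0=o(e^\ell)$. Hence $\mathcal N\asymp K\asymp k_0$.

For $m=\lceil\ell\rceil$, we have $\Lambda=e^\ell(\kappa m^s)^m\le(e\kappa m^s)^m$. The bound (12) is then $\mathcal O(k_0)$, which proves the second claim.

Finally, let $m\le\ell/(4s)$. For $u\ge sm$, the maximum defining $\tau_m(Ge^{-u})$ is attained at $j=m$, so $\rho_m(Ge^{-u})=Dm^{1-s}e^{-u/m}$. With the same choice of $\nu$ as above, $\mathcal R_m(k)$ is bounded by the right-hand side of (14) multiplied by

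$$4(\ell/m)^{s-1}e^{-\ell/(4m)}.$$

This factor tends to $0$ when $m=o(\ell)$, so $K_m/k_0\to\infty$. The same holds for $K_{m+1}$, and Theorem 4.2 concludes the proof. ■

In particular, $\mathcal O(\ln(1/\epsilon))$ calls suffice in every dimension if and only if $s\le3/2$. For larger $s$, no deterministic method converges linearly on the whole class, even if it receives all the differentials at each call.

### 5.3 Analytic functions

For $s=1$, the profile (13) is quasi-analytic, and only oracles of finite order are of interest.

**Corollary 5.3** *Let $s=1$. For all sufficiently small $\epsilon$ and all integers $m\ge\ell$,*

$$1+\mathcal N_m\asymp1+\Big(\frac{\kappa}{\ln(em/\ell)}\Big)^2.$$

**Proof**
As above, $\tau_m(Ge^{-u})\asymp D/u$ for $1\le u\le m$, and $\rho_m(Ge^{-m})=D/e$. Hence $\rho_m(Ge^{-u})\asymp D\ln(em/u)$ in this range of $u$.

For $1\le k\le\ell/4$, the value $\mathcal R_m(k)$ lies between $\sqrt k\,\rho_m(Ge^{-\ell})$ and $\sqrt k\,\rho_m(Ge^{-\ell/4})$. Thus $\mathcal R_m(k)\asymp D\sqrt k\ln(em/\ell)$. Once $\ell$ exceeds a large constant times $1+\kappa^2$, this gives the stated order for $1+K_m$, and likewise for $1+K_{m+1}$. Theorem 4.2 concludes the proof. ■

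This example shows that selecting the best single order can lose an unbounded factor. If only $M_j$ is retained, then $\Lambda=e^\ell(\kappa j)^j$. For small $\epsilon$, the two terms of the minimum in (12) are at least $\sqrt{\kappa\ell}$ and $\kappa^2/2$ respectively, whatever $j$ is. By contrast, the constants $M_1,\ldots,M_m$ together permit $\mathcal O(1)$ calls as soon as $m\ge\ell e^\kappa$.

## 6 Conclusions and outlook

The radius $\rho$ determines the complexity of convex minimization under any family of Lipschitz bounds on the differentials. On Gevrey classes, the Taylor step of [Bae09] is optimal once it is combined with damped weights and its order grows like $\ln(1/\epsilon)$. On analytic classes, using the bounds jointly can be much better than using any one of them.

Our results count oracle calls only. The models of Theorem 3.1 come with no efficient construction, except in the cases where Taylor polynomials can be used. We have not treated randomized methods or inexact differentials, and Theorem 4.2 leaves a gap between $K_{m+1}$ and $K_m$ for even $m$.

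## 7 Appendix: flat functions of one variable

The arguments of this section are classical [Ban53, Hör90]. We include them because we need absolute constants for profiles that are not log-convex.

Let the profile have a finite order $m$, fix $\gamma>0$, and put $M_0:=\gamma$. Consider the lower convex hull of the points $(j,\ln M_j)$ with $0\le j\le m$ and $M_j<\infty$. Denote its slope on $[i-1,i]$ by $-\ln\delta_i$. Then $\delta_1\ge\cdots\ge\delta_m>0$, and

$$\frac{\gamma}{\delta_1\cdots\delta_j}\le M_j\quad\text{for }1\le j\le m,\tag{15}$$

with equality when $j$ is a vertex of the hull.

**Lemma 7.1** *We have $\delta_1+\cdots+\delta_m=\rho(\gamma)$.*

**Proof**
The function $\tau$ is the inverse of $\sigma(t):=\min_{1\le j\le m}M_jt^j$. Put $\delta_{m+1}:=0$. By (15), we have $\sigma(t)=M_it^i$ for $\delta_{i+1}<t<\delta_i$, and $\sigma(\delta_1)=\gamma$. A change of variables gives

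$$\rho(\gamma)=\int_0^{\delta_1}t\,d\ln\sigma(t)=\sum_ii(\delta_i-\delta_{i+1})=\sum_i\delta_i .$$

■

The next two lemmas also hold for profiles of infinite order. In that case we truncate at the indices $m$ with $M_m<\infty$. The radii of the truncated profiles increase to $\rho$ by monotone convergence.

**Lemma 7.2** *Let $\chi$ be of class $C^{\bar m-1}$ on $[0,r]$, with $\chi^{(i)}(0)=0$ for $0\le i<\bar m$. Suppose that $\chi^{(j-1)}$ is $M_j$-Lipschitz whenever $M_j<\infty$. If $r\le\rho(\gamma)/e$, then $|\chi|\le\gamma$ on $[0,r]$.*

**Proof**
By truncation and continuity, we may assume that $\bar m=m$ is finite. Put $t_p:=(\delta_{p+1}+\cdots+\delta_m)/e$. We show by downward induction over the vertices $p\ge1$ that

$$|\chi^{(i)}(t)|\le M_p(\delta_p/e)^{p-i}\quad\text{for }0\le i<p\text{ and }0\le t\le\min\{t_p,r\}.$$

This holds for $p=m$, since $t_m=0$.

Assume it for $p$, let $p'$ be the preceding vertex, and write $\delta:=\delta_p$. Then $t_{p'}-t_p=(p-p')\delta/e$ and $M_{p'}=M_p\delta^{p-p'}$. For $t\le\min\{t_{p'},r\}$, Taylor's formula at the point $\min\{t,t_p\}$ gives

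$$|\chi^{(i)}(t)|\le\sum_{l=0}^{p-i}M_p\Big(\frac\delta e\Big)^{p-i-l}\frac{(t_{p'}-t_p)^l}{l!}\le M_p\Big(\frac\delta e\Big)^{p-i}e^{p-p'}=M_{p'}\Big(\frac\delta e\Big)^{p'-i}.$$

If $p'\ge1$, the claim for $p'$ follows from $\delta\le\delta_{p'}$. If $p'=0$, the case $i=0$ gives $|\chi|\le\gamma$ up to $\min\{t_0,r\}$, and $t_0=\rho(\gamma)/e$ by Lemma 7.1. ■

**Lemma 7.3** *If $\rho$ is finite, there is an $\bar m$-ramp $\zeta$ that vanishes on $(-\infty,0]$ and equals $\gamma$ on $[\rho(\gamma),\infty)$. When $\bar m$ is finite, it can be chosen so that $\zeta^{(j-1)}$ is Lipschitz with constant $2^{j-1}\gamma/(\delta_1\cdots\delta_j)$ for every $1\le j\le\bar m$.*

**Proof**
Suppose that $\bar m=m$ is finite. Let $B_i$ be the uniform probability density on $[0,\delta_i]$, and let $\zeta$ be $\gamma$ times the distribution function of $B_1*\cdots*B_m$. By Lemma 7.1, this convolution is supported in $[0,\rho(\gamma)]$.

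We have $\|B_1\|_\infty=1/\delta_1$, and the derivative of $B_i$ is a measure of total variation $2/\delta_i$. Differentiating the factors $B_2,\ldots,B_j$ gives

$$\|\zeta^{(j)}\|_\infty\le\frac{2^{j-1}\gamma}{\delta_1\cdots\delta_j}\le2^{j-1}M_j,$$

where the last inequality is (15).

If $\bar m=\infty$, apply this construction to the truncated profiles. The resulting functions vanish on $(-\infty,0]$ and equal $\gamma$ on $[\rho(\gamma),\infty)$. Each required Lipschitz bound is satisfied by all but finitely many of them. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly together with all its derivatives. Its limit is the required ramp. ■
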